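# Data-driven MPC without terminal conditions: a short stability proof under proportional error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schimperna, Worthmann, Schaller, Bold and Magni showed that model predictive control (MPC) without terminal conditions stabilizes a cost-controllable plant when the optimization uses a Lipschitz surrogate with sufficiently small proportional and uniform errors. We give a short, self-contained proof with the same horizon condition, and we obtain exponential stability. One perturbation estimate replaces the two error analyses of the original proof, and a scalar induction replaces the linear program behind its horizon condition. As in the original theorem, the result holds on sublevel sets of the value function inside the controllability region. We make explicit one condition that the original proof uses tacitly: the optimal predictions, like the controllability region, must lie with a positive margin in the set where the surrogate is certified. This condition is not needed for sufficiently long horizons. A counterexample shows that it cannot be omitted in general.

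## 1. Introduction

Model predictive control (MPC) generates a feedback law by repeatedly solving a finite-horizon optimal control problem and applying the first optimal input. Without terminal conditions, stability follows from a controllability assumption and a long enough horizon [5, 9, 15]. Grüne [7] expressed the resulting suboptimality index $\alpha_N$ through a linear program, which Grüne, Pannek, Seehafer and Worthmann [8] solved in closed form. The underlying assumption is now called cost controllability [4].

If the predictions come from a data-driven surrogate, one generally expects only practical stability, see [1]. Convergence to the equilibrium can be recovered if the model error vanishes there, see [10] for MPC with terminal conditions and [11, 12] for related stability and performance estimates. Schimperna et al. [14, Theorem 1] obtain asymptotic stability without terminal conditions from proportional error bounds and the nominal horizon condition $\alpha_N>0$. Their proof has three parts:

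1. Growth bounds are transferred from the plant to the surrogate.
2. The result of [8] gives a Lyapunov inequality for the surrogate.
3. A second error analysis, along the solution of a second optimal control problem, carries this inequality back to the plant.

The extension to input/output models in [2] follows the same pattern. Moldenhauer et al. [13] assume that the surrogate itself is globally Lipschitz and cost controllable with a constant $B$, and they argue through continuity of its value function. Their bounds are uniform in the horizon, which ours are not. However, they require $B^2e^{-N/B}<1$, which is stronger than $\alpha_N>0$.

Our first contribution is a direct proof under the condition $\alpha_N>0$. We bound the value function at the true successor state by comparison with trajectories that first follow the surrogate's prediction and then continue with the plant. This takes a single perturbation estimate, and a short induction turns the resulting inequalities into a contraction. No perturbed growth bounds, second optimizer or linear program occur, and no external result is invoked.

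The ingredients have the following origins. The family of comparison trajectories is that of [7], and the induction is modeled on the geometric decay of tail costs in [9, 15]. We apply that recursion to a different quantity, which gives the index of [8] directly. The Lipschitz propagation of errors is standard and also appears in [14]. A shifted input is evaluated at the true successor in [11]. The idea that states outside the controllability region must be expensive is familiar from [3].

Our second contribution concerns the hypotheses. The proof in [14] applies growth and Lipschitz bounds along optimal predictions. These bounds are available only on the controllability region $S$ and on a larger set $\Omega$, respectively, and the printed hypotheses do not keep the predictions in either set. In fact, the statement is false without some proviso. We prove it under the condition that $S$ and the predictions lie in $\Omega$ with a positive margin. The predictions may leave $S$, so this asks less of them than the original argument does. The condition on the predictions is void if $\Omega=\mathbb R^n$, and we remove it for all sufficiently long horizons.

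Section 2 fixes the setting, and Section 3 contains the complete proof. Section 4, which the proof does not use, gives the counterexample. Section 5 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|x\|_Q^2:=x^\top Qx$, and $[a:b]:=\mathbb Z\cap[a,b]$. The closed ball of radius $s$ around $x$ is $\mathcal B_s(x)$. The extreme eigenvalues of $Q$ are $\lambda_{\min}(Q)$ and $\lambda_{\max}(Q)$. Empty sums equal $0$ and empty products equal $1$.

## 2. MPC with a surrogate model

The plant and its surrogates, indexed by $\varepsilon\in(0,\bar\varepsilon]$, are
$$x^+=f(x,u)\qquad\text{and}\qquad x^+=f^\varepsilon(x,u),$$
where $x\in\mathbb R^n$, $u\in\mathbb U\subseteq\mathbb R^m$, $0\in\mathbb U$ and $f(0,0)=0$. In [14], $\mathbb U$ is also a compact convex neighborhood of the origin, and $f$ is continuous and locally Lipschitz in $x$. Our proof does not use these properties. The surrogates are certified on a set $\Omega\subseteq\mathbb R^n$ in the following sense.

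**Assumption 1** (Error bounds). There are positive numbers $c_x^\varepsilon,c_u^\varepsilon,\eta^\varepsilon$, tending to zero as $\varepsilon\searrow0$, such that
$$\|f(x,u)-f^\varepsilon(x,u)\|\le\min\{c_x^\varepsilon\|x\|+c_u^\varepsilon\|u\|,\ \eta^\varepsilon\}\qquad\forall\,x\in\Omega,\ u\in\mathbb U.$$

**Assumption 2** (Lipschitz continuity). There is $\bar L\geq 0$ such that, for all $\varepsilon\in(0,\bar\varepsilon]$,
$$\|f^\varepsilon(x,u)-f^\varepsilon(y,u)\|\le\bar L\|x-y\|\qquad\forall\,x,y\in\Omega,\ u\in\mathbb U.$$

In [14], Assumption 2 is formulated on compact subsets of $\Omega$, but the theorem and its proof work with a single constant $\bar L$, as we do. For compact $\Omega$ the formulations coincide.

Fix a horizon $N\ge2$ and the stage cost $\ell(x,u):=\|x\|_Q^2+\|u\|_R^2$ with symmetric positive-definite $Q$ and $R$. At the measured state $\hat x$, the controller solves
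$$V_N^\varepsilon(\hat x):=\inf_{u_0,\dots,u_{N-1}\in\mathbb U}\ \sum_{k=0}^{N-1}\ell(x_k,u_k)\quad\text{s.t.}\quad x_0=\hat x,\quad x_{k+1}=f^\varepsilon(x_k,u_k).\tag{OCP}$$
As in [14], the algorithm presupposes that a minimizer exists. Any minimizer may be selected, and we call its states $x_1,\dots,x_{N-1}$ the *prediction* from $\hat x$. The input $\mu_N^\varepsilon(\hat x):=u_0$ is applied to the plant, so the closed loop is
$$x(t+1)=f\big(x(t),\mu_N^\varepsilon(x(t))\big).\tag{1}$$

A trajectory of length $k$ consists of $k$ consecutive state-input pairs. Its cost is the sum of their stage costs.

**Definition 1** (Cost controllability). Let $S\subseteq\mathbb R^n$ be a neighborhood of the origin. The plant is *cost controllable on $S$* if there is a nondecreasing bounded sequence $(B_k)$ such that, for every $k\geq 1$:

> $(\mathrm G_k)$ From each $x\in S$ there is a plant trajectory of length $k$ with states in $S$ and cost at most $B_k\|x\|_Q^2$.

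This is implied by [14, Definition 2], where one input sequence serves for all $k$. Necessarily $B_k\ge1$. With
$$\rho_k:=\prod_{i=2}^k\Big(1-\frac1{B_i}\Big),$$
the index used in [8, 14] is
$$\alpha_N=1-\frac{(B_N-1)\prod_{i=2}^N(B_i-1)}{\prod_{i=2}^NB_i-\prod_{i=2}^N(B_i-1)}=\frac{1-B_N\rho_N}{1-\rho_N}.$$
Hence the horizon condition $\alpha_N\in(0,1]$ is equivalent to
$$B_N\rho_N<1.\tag{2}$$
Since (2) is strict, we may enlarge the constants slightly, and we assume $B_k>1$ for $k\ge2$ in the proofs.

Finally, set
$$r:=\sum_{i=0}^{N-1}\bar L^i,\qquad\Omega^\varepsilon:=\{x\in\mathbb R^n:\mathcal B_{r\eta^\varepsilon}(x)\subseteq\Omega\}.$$
The margin condition of [14] then reads $S\subseteq\Omega^\varepsilon$.

## 3. Stability of the closed loop

We begin with the only estimate in which model errors are propagated. By Assumption 1,
$$\|f(x,u)-f^\varepsilon(x,u)\|\le\min\big\{\eta^\varepsilon,\ \delta\sqrt{\ell(x,u)}\big\}\quad\text{on }\Omega\times\mathbb U,\tag{3}$$
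where $\delta:=c_x^\varepsilon/\sqrt{\lambda_{\min}(Q)}+c_u^\varepsilon/\sqrt{\lambda_{\min}(R)}$. Put
$$\kappa:=r\delta\sqrt{N\lambda_{\max}(Q)},\qquad\theta:=2\kappa+\kappa^2,$$
so that $\theta\to0$ as $\varepsilon\searrow0$. A *mixed trajectory* is a sequence $(z_i,u_i)_{i=0}^{N-1}$ in $\Omega^\varepsilon\times\mathbb U$ in which each $z_{i+1}$ equals either $f(z_i,u_i)$ or $f^\varepsilon(z_i,u_i)$.

**Proposition 1.** *Let Assumptions 1 and 2 hold, let $v>0$, and set $d:=\min\{\eta^\varepsilon,\delta\sqrt v\}$. If a mixed trajectory has cost $C$ and $\|x-z_0\|\le d$, then*
$$\min\{V_N^\varepsilon(x),v\}\le C+\theta v.$$

**Proof.** We may assume $C\le v$. Then (3) gives $\|f^\varepsilon(z_i,u_i)-z_{i+1}\|\le d$ at every step. Let $y_0:=x$ and $y_{i+1}:=f^\varepsilon(y_i,u_i)$. By induction,
$$\|y_i-z_i\|\le(1+\bar L+\dots+\bar L^i)\,d\le rd\qquad\text{for } i\in[0:N-1].$$
Indeed, the bound for $i$ places $y_i$ in $\Omega$, so $\|y_{i+1}-z_{i+1}\|\le\bar L\|y_i-z_i\|+d$. The square root of the cost is a norm on state-input sequences. The triangle inequality therefore yields $\sqrt{V_N^\varepsilon(x)}\le\sqrt C+\kappa\sqrt v$. Squaring and using $C\le v$ gives the claim. $\square$

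The next lemma takes the place of the linear program.

**Lemma 1.** *Let $B_2,\dots,B_N>1$, $\ell_1,\dots,\ell_{N-1}\ge0$ and $w\in\mathbb R$. If*
$$w\le\ell_1+\dots+\ell_{k-1}+B_{N-k+1}\ell_k\tag{4}$$
*for each $k\in[1:N-1]$, then $(1-\rho_N)w\le\ell_1+\dots+\ell_{N-1}$. Provided that*
$$B_N\rho_N\le B_j\rho_j\qquad\forall\,j\in[2:N],\tag{5}$$
*the conclusion persists if (4) is replaced by $w\le B_N\ell_k$ for some of the indices $k$.*

**Proof.** Let $w_k:=w-\ell_1-\dots-\ell_{k-1}$ and $j:=N-k+1$. We show $\rho_jw_k\le\rho_Nw$ by induction on $k$. For $k=1$ this is an equality, and for $k=N$ it is the assertion.

Inequality (4) says $w_k\le B_j\ell_k$. It implies $w_{k+1}=w_k-\ell_k\le(1-1/B_j)w_k$, and hence $\rho_{j-1}w_{k+1}\le\rho_jw_k$, which is the induction step. If $w\le B_N\ell_k$ is given instead, the induction hypothesis and (5) yield $\rho_jw_k\le\rho_NB_N\ell_k\le\rho_jB_j\ell_k$. So (4) holds in this case too. $\square$

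Condition (5) is needed only when predictions leave $S$. It can always be arranged.

**Lemma 2.** *Suppose that (2) holds and that $(\mathrm G_k)$ holds with $B_k>1$ for $k\in[2:N]$. Then the constants can be lowered so that these properties persist and (5) holds.*

**Proof.** Put $p_k:=B_k\rho_k=(B_k-1)\rho_{k-1}$. We claim that if $p_k<1$, then $(\mathrm G_{k+1})$ holds with the constant $B_k+1$.

Let $\ell_0,\dots,\ell_{k-1}$ be the stage costs of the trajectory given by $(\mathrm G_k)$ at $x\in S$. For $i\in[1:k-1]$, switch at time $i$ to the trajectory given by $(\mathrm G_{k-i+1})$. The result has length $k+1$, lies in $S$, and costs at most $\ell_0+\dots+\ell_{i-1}+B_{k-i+1}\ell_i$. By the first part of Lemma 1 with $k$ in place of $N$, the cheapest of these trajectories costs at most
$$\ell_0+\frac{B_k\|x\|_Q^2-\ell_0}{1-\rho_k}\le\Big(1+\frac{B_k-1}{1-\rho_k}\Big)\|x\|_Q^2\le(1+B_k)\|x\|_Q^2.$$
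Here we used $\ell_0\ge\|x\|_Q^2$ and then $p_k<1$. This proves the claim.

For $k=2,\dots,N-1$ in turn, replace $B_{k+1}$ by $\min\{B_{k+1},B_k+1\}$ whenever $p_k<1$. This does not increase $p_N$. Afterwards, $p_k<1$ implies $p_{k+1}=(B_{k+1}-1)\rho_k\le p_k$, and so $p_N\le p_k$. If $p_k\ge1$, then $p_N\le p_k$ by (2). $\square$

We can now prove the main result, which is [14, Theorem 1] with the domain condition (D) made explicit and with exponential decay.

**Theorem 1.** *Let the plant be cost controllable on $S$, and let $N\geq 2$ satisfy $\alpha_N\in(0,1]$. Let Assumptions 1 and 2 hold with $S\subseteq\Omega^\varepsilon$ for all $\varepsilon\in(0,\bar\varepsilon]$. Then there are $\varepsilon_0\in(0,\bar\varepsilon]$, $q\in(0,1)$ and $M\geq 1$ with the following property. Let $\varepsilon\in(0,\varepsilon_0)$, and let $\mathcal L:=\{x\in\mathbb R^n:V_N^\varepsilon(x)\le c\}$ be any sublevel set such that $\mathcal L\subseteq S$ and*
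$$\text{the prediction from each }\hat x\in\mathcal L\text{ lies in }\Omega^\varepsilon.\tag{D}$$
*Then*
$$V_N^\varepsilon\big(f(\hat x,\mu_N^\varepsilon(\hat x))\big)\le q\,V_N^\varepsilon(\hat x)\qquad\forall\,\hat x\in\mathcal L.\tag{6}$$
*Moreover, $\mathcal L$ is forward invariant under (1), and $\|x(t)\|_Q^2\le Mq^t\|x(0)\|_Q^2$ whenever $x(0)\in\mathcal L$. In particular, the origin is asymptotically stable on $\mathcal L$.*

**Proof.** By Lemma 2 we may assume (5). Since $1-1/B_N<1-\rho_N$ by (2), we can choose $q\in(0,1)$ and $\varepsilon_0$ such that, for all $\varepsilon<\varepsilon_0$,
$$\theta\le\frac12\qquad\text{and}\qquad\theta+\frac{1-(1-\theta)/B_N}{1-\rho_N}\le q.\tag{7}$$
Let $\hat x\in\mathcal L$, and let $(x_k,u_k)_{k=0}^{N-1}$ be the selected solution of (OCP). Put
$$\ell_k:=\ell(x_k,u_k),\qquad v:=V_N^\varepsilon(\hat x)=\ell_0+\dots+\ell_{N-1},\qquad x^+:=f(\hat x,u_0).$$
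If $v=0$, then $\hat x=0$, $u_0=0$ and $x^+=\hat x$, so (6) holds. Let $v>0$, and take $d>0$ as in Proposition 1.

*Step 1.* We show that
$$(1-\theta)v\le B_N\|x\|_Q^2\qquad\text{if }x=\hat x\text{ or }x\notin S.\tag{8}$$
If $x=\hat x$, put $y:=y':=\hat x$. If $x\notin S$, walk along the segment from $0\in S$ to $x$ in steps of length at most $d$, and pick consecutive points $y\in S$ and $y'\notin S$. In both cases $\|y\|_Q\le\|x\|_Q$, and $V_N^\varepsilon(y')\ge v$ because $\mathcal L\subseteq S$. Apply Proposition 1 to $y'$ and the trajectory given by $(\mathrm G_N)$ at $y$. This yields $v\le B_N\|y\|_Q^2+\theta v$, and (8) follows.

*Step 2.* We verify the hypothesis of Lemma 1 for
$$w:=\min\{V_N^\varepsilon(x^+),v\}-\theta v.$$
Let $k\in[1:N-1]$. If $x_k\notin S$, then $w\le(1-\theta)v\le B_N\ell_k$ by (8). If $x_k\in S$, follow the prediction from $x_1$ to $x_k$ and continue with the plant trajectory given by $(\mathrm G_{N-k+1})$ at $x_k$. By (D), this is a mixed trajectory, and its cost is at most the right-hand side of (4). Since $\|x^+-x_1\|\le d$ by (3), Proposition 1 gives (4).

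*Step 3.* Lemma 1 and (8) for $x=\hat x$ yield
$$(1-\rho_N)w\le v-\ell_0\le\Big(1-\frac{1-\theta}{B_N}\Big)v.$$
By (7), $\min\{V_N^\varepsilon(x^+),v\}\le qv$. As $qv<v$, this proves (6), and hence the invariance of $\mathcal L$. Finally, $\|\hat x\|_Q^2\le v\le2B_N\|\hat x\|_Q^2$ by (7) and (8). Iterating (6) gives the decay estimate with $M=2B_N$. $\square$

For longer horizons, nothing needs to be assumed about the predictions.

**Corollary 1.** *Theorem 1 holds without condition (D) if $B_N(1-1/B_N)^{N-1}<1$. Since $(B_k)$ is bounded, this inequality is true for all sufficiently large $N$.*

**Proof.** Use the constant $B:=B_N$ in all of $(\mathrm G_2),\dots,(\mathrm G_N)$. Then (2) and (5) hold without recourse to Lemma 2. Since $S\subseteq\Omega^\varepsilon$, condition (D) was needed only to obtain (4) when $x_k\in S$ and $x_j\notin S$ for some $j\in[1:k-1]$.

In that case, following the prediction from $x_j$ to $x_k$ and using that stage costs are nonnegative gives
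$$v<V_N^\varepsilon(x_j)\le\ell_j+\dots+\ell_{k-1}+V_N^\varepsilon(x_k).$$
Proposition 1 and $(\mathrm G_N)$ at $x_k$ then yield
$$v\le\ell_j+\dots+\ell_{k-1}+\min\{V_N^\varepsilon(x_k),v\}\le\ell_1+\dots+\ell_{k-1}+B\ell_k+\theta v.$$
Since $w\le(1-\theta)v$, this implies (4). $\square$

**Remark 1.** Condition (D) holds automatically if $\Omega=\mathbb R^n$ or, more generally, if $\{x:\|x\|_Q^2\le c\}\subseteq\Omega^\varepsilon$. It also holds if the predictions stay in $S$. The argument in [14] covers this last case, because its appeal to [8] requires the growth bounds at every predicted state. In that case our proof shortens further: Lemma 2, the second part of Lemma 1, and all consideration of points outside $S$ can be deleted, and $\eta^\varepsilon=0$ is allowed.

## 4. A counterexample without the domain condition

The following example satisfies all hypotheses of Theorem 1 except (D), including the standing assumptions of [14] on $f$ and $\mathbb U$. For every $\varepsilon\in(0,\bar\varepsilon]$, the closed loop has a nonzero equilibrium in $\mathcal L$. The surrogate promises a shortcut outside $\Omega$ after one waiting step, and the controller therefore waits forever.

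**Plant.** Let $N=6$, $x=(y,z)\in\mathbb R^6\times\mathbb R$, $\mathbb U=[-1,1]$, $Q=I$ and $R=\sigma$, where $\sigma>0$ is small. With the unit vectors $e_i$ of $\mathbb R^6$, define the weighted shift
$$Ae_i=\sqrt{1.01}\,e_{i+1}\quad(i\le4),\qquad Ae_5=\beta e_6,\qquad Ae_6=0.$$
Put $B_k:=\sum_{i=0}^{k-1}\|A^ie_1\|^2$ and choose $\beta\in(0,1)$ such that $B_6=5.9$. Then
$$(B_1,\dots,B_5)=(1,\ 2.01,\ 3.0301,\ 4.060401,\ 5.10100501),\qquad B_6\rho_6=\frac{4.9\cdot1.01^4}{B_5}<1.$$
With $a:=\sqrt{0.96}$, prescribe four actions:

| Action | Region of $(y,u)$ | $y^+$ |
|---|---|---|
| shift | $\lvert u\rvert\le\sigma$ | $Ay$ |
| wait | $\mathcal B_\sigma((e_1,-1))$ | $y$ |
| first jump | $\mathcal B_\sigma((e_1,1))$ | $y+(a-1)e_1$ |
| second jump | $\mathcal B_\sigma((ae_1,1))$ | $y-(a+1)e_1$ |

The regions have positive distance from one another, and $y^+-Ay$ is Lipschitz on their union. Extend it to a globally Lipschitz map, applying to each component the fact that a real Lipschitz function on a subset of Euclidean space has a Lipschitz extension [6]. Let $Z$ consist of the hyperplane $\{u=0\}$ and the three centers, and set
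$$z^+:=\frac3\sigma\operatorname{dist}\big((y,u),Z\big).$$
This defines a Lipschitz map $f$ with $f(0,0)=0$. Outside the four regions, $z^+>3$.

Let $S:=\{x:\|y+e_1\|\ge2\sigma\}$ and $\Omega:=\{x:\|y+e_1\|\ge\sigma\}$. The input $u=0$ gives $x^+=(Ay,0)\in S$. The weights of $A$ are nonincreasing, so $\|A^i\|=\|A^ie_1\|$. Thus the zero input shows cost controllability on $S$ with the constants $B_k$.

**Surrogate.** For $\varepsilon\le\bar\varepsilon:=\min\{\sigma^2,\sigma/r\}$, where $r$ is formed with a Lipschitz constant $\bar L$ of $f$, set
$$f^\varepsilon(x,u):=\begin{cases}(-ae_1,0)&\text{if }y=(\varepsilon-1)e_1\quad\text{(the shortcut)},\\ f(x,u)+\big(\varepsilon\max\{-u,0\}\,e_1,\ 0\big)&\text{otherwise}.\end{cases}$$
The shortcut starts outside $\Omega$. Hence Assumptions 1 and 2 hold with $c_x^\varepsilon=c_u^\varepsilon=\eta^\varepsilon=\varepsilon$, and $S\subseteq\Omega^\varepsilon$.

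**Sublevel set.** Take $c=5.89$. A surrogate trajectory of length $6$ and cost below $9$ must use one of the four actions or the shortcut in each of its five transitions. After a shift or the shortcut, only shifts are available.

From a state outside $S$, the only options are shifts, possibly preceded by the shortcut. Up to $O(\sigma)$, uniformly in $\varepsilon$, they cost at least $B_6=5.9$ and $1+0.96B_5>5.896$, respectively. Thus $\mathcal L\subseteq S$ for small $\sigma$.

**Closed loop.** From $\hat x=(e_1,0)$, the options and their values of $\sum_{k=0}^5\|y_k\|^2$, up to $O(\sigma)$, are:

| Plan | Value |
|---|---|
| $j\in[0:5]$ waits, then shifts | $j+B_{6-j}\ge5.9$ |
| $j\in[0:4]$ waits, first jump, then shifts | $j+1+0.96B_{5-j}>5.896$ |
| $j\in[0:3]$ waits, both jumps, then shifts | $j+1.96+B_{4-j}\ge5.96$ |
| one wait with $u=-1$, both jumps, shortcut, shift | $3.96+0.96B_2=5.8896$ |

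The list is complete. In the surrogate, each wait adds an offset between $(1-\sigma)\varepsilon$ and $\varepsilon$ in the direction $e_1$, the jumps preserve the offset, and the shortcut requires it to be exactly $\varepsilon$.

The inputs $(-1,1,1,0,0,0)$ realize the last plan with $0\le z_k\le3\varepsilon/\sigma\le3\sigma$, hence at total cost $5.8896+O(\sigma)$. For small $\sigma$, this is below $c$, while all other plans cost more than $c$. The inputs realizing the last plan form a compact set on which the cost is continuous. Therefore $\hat x\in\mathcal L$, a minimizer exists, and every minimizer starts with $u_0=-1$. But $f(\hat x,-1)=\hat x$, so the closed loop never leaves $\hat x$.

**Remark 2.** The positivity of $\eta^\varepsilon$, and thus of the margin, cannot be dropped from Theorem 1 either. Take $n=m=1$, $N=2$, $\mathbb U=[-1,1]$, $Q=1$, $R=9$, $S=[-1,1]\cup\{10\}$ and $\Omega=S\cup\{2\}$. Let $f(x,u)=0$ for $x\le1$, $f(2,u)=100$, $f(10,u)=2(1-u^2)$ and $f(x,u)=100$ for $x\ge100$, interpolated linearly in $x$. Let $f^\varepsilon=f$ on $\Omega$ and $f^\varepsilon=100$ elsewhere. Then $B_k=1.09$ and $\eta^\varepsilon=0$ are admissible, $\{V_2^\varepsilon\le104\}=S$, and (D) holds. Yet the closed loop from $10$ is $10,2,100,100,\dots$

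## 5. Conclusions and outlook

For a cost-controllable plant and uniformly Lipschitz surrogates with small proportional and uniform errors, one perturbation estimate and one scalar induction give exponential stability under the nominal condition $\alpha_N>0$. The result holds on sublevel sets contained in $S$, provided that $S$ and the predictions lie in $\Omega$ with the stated margin. The requirement on the predictions cannot be omitted in general, but it disappears once $B_N(1-1/B_N)^{N-1}<1$.

As in [14], the admissible error depends on the horizon. It would be of interest to combine the present argument with the horizon-uniform estimates of [13], and to extend it to the semidefinite stage costs of [2].
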